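# Random Super Relaxations Accelerate Alternating Projections onto Affine Subspaces without Tuning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Combettes and Madariaga have proposed to run projection methods with random relaxation parameters that may exceed 2. We show that such super relaxations can change the order of complexity of alternating projections onto two intersecting affine subspaces. For every $\alpha\in\,]1/2,1[$, there is a single distribution, supported in an arbitrarily small neighborhood of 2, such that i.i.d. relaxations drawn from it achieve any fixed relative accuracy and confidence in $O(\theta^{-2\alpha}\log(2/\theta))$ iterations. Here $\theta$ is the Friedrichs angle, which the method does not know, and the bound is independent of the dimension. By contrast, the worst-case decay exponent is at most of order $\theta^2$ for every fixed distribution on $]0,2]$, and for every bounded one that satisfies the usual condition $E\lambda(2-\lambda)>0$. No fixed bounded distribution attains the order $\theta$ of the optimally tuned method. Applications to parallel affine projections and to two-block successive over-relaxation are given.**

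***Index Terms*—Affine feasibility, alternating projections, Lyapunov exponent, stochastic algorithm, super relaxation.**

## I. Introduction

Projection methods are a standard tool for feasibility problems in signal recovery [3], and their speed depends heavily on the relaxation parameters. We study this dependence in the following setting, to which any finite consistent family of affine constraints can be reduced (Section IV-A).

**Problem 1** *Let $C_1$ and $C_2$ be affine subspaces of $\mathbb R^N$ such that $Z=C_1\cap C_2\neq\varnothing$, and let $x_0\in\mathbb R^N$. Find $\bar x=\operatorname{proj}_Zx_0$.*

The difficulty of Problem 1 is measured by the Friedrichs angle $\theta$. Unrelaxed alternating projections converge with the factor $\cos^2\theta$ [10], so they need on the order of $\theta^{-2}$ iterations per digit. The constant relaxation $2/(1+\sin\theta)$ lowers this count to $\theta^{-1}$ [11], [23], but $\theta$ is seldom known.

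Combettes and Madariaga [4], [5] observed that random relaxations need not stay in $]0,2[$. They proved almost sure convergence of a block-iterative method for general convex constraints under a condition which, for identically distributed relaxations, reads

$$E\big(\lambda(2-\lambda)\big)>0.\tag{1}$$

Their experiments show a gain from super relaxations, but their rate estimate does not account for it. This raises the question of whether super relaxations can achieve an order of convergence that classical ones cannot.

We answer this question for alternating projections applied to Problem 1, with i.i.d. relaxations whose distribution does not depend on the problem:

- For every $\alpha\in\,]1/2,1[$, suitable distributions concentrated near 2 give almost sure convergence with decay exponent at least of order $\theta^{2\alpha}$, together with a dimension-free finite-time bound.
- Super relaxations are indispensable. A bounded distribution which improves on the order $\theta^2$ must charge $]2,+\infty[$, and it must even violate (1).
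- The range of exponents is optimal, since no bounded distribution attains $\alpha=1/2$.

The results are stated in Section II, proved in Section III, and applied in Section IV.

## II. Alternating projections with random super relaxations

### A. Notation

The projector onto a set $C$ is $\operatorname{proj}_C$ and the distance to $C$ is $d_C$. Let $L_k$ be the vector subspace parallel to $C_k$ and set $L=L_1\cap L_2$. The Friedrichs angle $\theta\in\,]0,\pi/2]$ is defined by $\cos\theta=\|\operatorname{proj}_{L_2}\operatorname{proj}_{L_1}-\operatorname{proj}_L\|$. Its sine is the largest $c\leqslant1$ such that $d_{C_1}\geqslant c\,d_Z$ on $C_2$, and the pair $(L_1^\perp,L_2^\perp)$ has the same angle [10].

### B. Algorithm and convergence

**Algorithm 2** In the setting of Problem 1, let $(\lambda_n)_{n\in\mathbb N}$ be independent copies of a bounded random variable $\lambda>0$. Iterate

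$$\begin{array}{l}\text{for }n=0,1,\dots\\ \quad y_n=x_n+\lambda_n(\operatorname{proj}_{C_1}x_n-x_n)\\ \quad x_{n+1}=y_n+\lambda_n(\operatorname{proj}_{C_2}y_n-y_n).\end{array}$$

Unlike the method of [4], this scheme has neither random blocks nor extrapolation. Any acceleration is therefore due to the relaxations alone.

**Theorem 3** *Let $1/2<\alpha_0\leqslant\alpha_1<1$. There exists $\varepsilon\in\,]0,1/8]$ with the following property. Suppose that $\lambda$ is not a.s. constant, that $|\lambda-2|\leqslant\varepsilon$ a.s., and that*

$$E(\lambda-1)^{2\alpha}=1\quad\text{for some }\alpha\in[\alpha_0,\alpha_1].\tag{2}$$

*Then there exist $s\in\,]0,1/2[$ and $K>0$, depending only on the distribution of $\lambda$, such that the following hold for every $N$ and every instance of Problem 1.*

(i) *For every $n\in\mathbb N$,* $\;E\|x_n-\bar x\|^s\leqslant K\theta^{-5}\exp(-n\theta^{2\alpha}/K)\,d_Z(x_0)^s$.

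(ii) *Almost surely,* $\;\limsup_{n} n^{-1}\log\|x_n-\bar x\|\leqslant-\theta^{2\alpha}/K$.

(iii) *Let $\eta$ and $\delta$ be in $]0,1[$. With probability at least $1-\delta$,*

$$\|x_n-\bar x\|\leqslant\eta\,d_Z(x_0)\quad\text{for every}\quad n\geqslant K\theta^{-2\alpha}\log\frac{2}{\eta\delta\theta}.$$

For the converse results, consider two lines through the origin of $\mathbb R^2$ at angle $\varphi\in\,]0,\pi/2]$. Then $x_n=\Phi_n(\varphi)x_0$, where $\Phi_n(\varphi)$ is a product of $n$ i.i.d. matrices. Set

$$\gamma(\varphi)=\lim_{n}\frac1nE\log\|\Phi_n(\varphi)\|\quad\text{and}\quad\Gamma(\theta)=\sup_{\theta\leqslant\varphi\leqslant\pi/2}\gamma(\varphi).\tag{3}$$

By [12], $n^{-1}\log\|\Phi_n(\varphi)\|\to\gamma(\varphi)$ a.s. Thus $-\Gamma(\theta)$ is the worst-case decay exponent over planar problems with angle at least $\theta$. In the next theorem, $\lambda$ need not be close to 2.

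**Theorem 4** *Let $\lambda>0$ be bounded.*

(i) *If $E|\lambda-1|^{2\beta}<1$ for some $\beta\in\,]0,1]$, there exists $K>0$ such that $\Gamma(\theta)\geqslant-K\theta^{2\beta}$ for every $\theta\in\,]0,\pi/4]$. This conclusion holds with $\beta=1$ if* (1) *holds or if $\lambda\leqslant2$ a.s.*

(ii) *If $\gamma\leqslant0$ on $]0,\pi/2]$, then $\Gamma(\theta)/\theta\to0$ as $\theta\downarrow0$.*

(iii) *If $\lambda\geqslant1$ a.s. and $E\lambda>2$, then $\gamma(\varphi)>0$ for some $\varphi$.*

The distributions of Theorem 3 satisfy the hypothesis of Theorem 4(i) for every $\beta\in\,]0,\alpha[$, by strict convexity of $\beta\mapsto E(\lambda-1)^{2\beta}$. Their exponent is therefore exact: $-\Gamma(\theta)=\theta^{2\alpha+o(1)}$ as $\theta\downarrow0$.

### C. Literature comparison

Existing acceleration techniques rely on resources that Algorithm 2 does not use.

- The optimal constant relaxations of [11], [23] require $\theta$. An online estimate of $\theta$ is also proposed in [11], where its accelerated rate is observed numerically.
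- Chebyshev and Krylov accelerations of alternating projections [15], [24] use additional vectors, together with spectral bounds or scalar products.
- For gradient descent, i.i.d. step sizes give full acceleration on quadratic [16] and separable [1] functions. Their distribution depends on the extreme curvatures, and the steps range over a factor equal to the condition number. Random relaxations in $[0,2]$ of an exact line search are proposed in [21].

To our knowledge, no problem-independent relaxation distribution was known to improve the order of alternating projections.

The mechanism comes from the theory of disordered systems. Equation (2) defines Kesten's tail exponent [17]. For products of positive matrices, which correspond to imaginary angles, a Lyapunov exponent with a power singularity of degree $2\alpha$ was predicted in [9] and established, for smooth distributions, in [13]. Diffusion limits of such products are solved by Bessel functions in [2], [6], [7], and that solution underlies Lemma 8 below. These works concern small parameters or limiting models. Theorem 3 requires a negative exponent for the discrete iteration, at all real angles simultaneously and in finite time. We also use the weak-disorder expansion of [18] and the subharmonicity principle of [8].

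### D. Accelerating relaxation parameters

Let $\lambda>1$ be bounded and nonconstant. By convexity, $E(\lambda-1)^{2\alpha}=1$ for some $\alpha\in\,]1/2,1[$ if and only if

$$E\lambda<2\quad\text{and}\quad E\big(\lambda(2-\lambda)\big)<0.\tag{4}$$

By Theorem 4, the nonstrict versions of these inequalities are necessary for such a $\lambda$ to converge at all angles and improve on the order $\theta^2$. Here are two ways to meet the assumptions of Theorem 3.

**Example 5** Let $h>0$ be small. Take $\lambda=1+e^{h}$ with probability $1/(1+e^{2\alpha h})$, and $\lambda=1+e^{-h}$ otherwise. Then (2) holds.

**Example 6** Let $h>0$ be small and let $\lambda$ be uniform on $[a,a+h]$. The left-hand side of (2) increases continuously with $a$, so (2) holds for a unique $a\in\,]2-h,2[$.

The following picture is informal and is not used in the proofs. Near two lines at a small angle $\varphi$, the slope $w$ of the iterate obeys $w_{n+1}\approx(\lambda_n-1)^2w_n+2\varphi$, while the slow coordinate is multiplied by about $1-2\varphi w_n$. Runs of super relaxations bring $w$ to the level $1/\varphi$ with a frequency of order $\varphi^{2\alpha}$. Each such excursion changes the slow coordinate by a macroscopic factor, and these changes are beneficial on average when $\alpha>1/2$.

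## III. Proofs

### A. Reduction to a drift inequality

After a translation, $\bar x=0$, $C_k=L_k$, and $x_0\in L^\perp$. The space $L^\perp$ is an orthogonal sum of lines and planes invariant under both projectors [14]. On each line, the projectors equal $0$ or $\operatorname{Id}$, and they do not both equal $\operatorname{Id}$. In each plane, they project onto two lines at an angle $\varphi\in[\theta,\pi/2[$.

Set $m=\lambda-1$ and $D=\operatorname{diag}(1,m)$, and let $R_\varphi$ be the rotation by $\varphi$. An iteration acts on each invariant line as multiplication by $-m$ or $m^2$. On each plane it acts as

$$M=R_\varphi\operatorname{diag}(1,-m)R_{-\varphi}\operatorname{diag}(1,-m)=R_\varphi DR_\varphi D.\tag{5}$$

In Sections III-A to III-D, $\lambda$ is as in Theorem 3. The constants implied by $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $\alpha_0$ and $\alpha_1$. The constant $K$ may also depend on the distribution of $\lambda$, and it may increase from line to line. Set

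$$\xi=2\log m,\qquad\sigma=\tfrac12E\xi^2,\qquad\omega=2\varphi/\sigma.$$

Then $|\xi|\leqslant4\varepsilon$, $0<\sigma\leqslant\varepsilon$, and (2) gives

$$Ee^{\alpha\xi}=1,\qquad E\xi=-\alpha\sigma+O(\varepsilon\sigma).\tag{6}$$

**Proposition 7** *If $\varepsilon$ is small enough, then for every $\varphi\in\,]0,\pi/2]$ there exist functions $V$ and $W\geqslant\min\{1,\omega^{2\alpha}\}$ on $\mathbb R^2\smallsetminus\{0\}$ such that, for every $v\neq0$,*

$$\big|V(v)-\log\|v\|\big|\lesssim\log(2+1/\omega)\tag{7}$$

*and the increment $\Delta=V(Mv)-V(v)$ satisfies*

$$|\Delta|\lesssim1,\qquad E\Delta^2\lesssim\sigma W(v),\qquad-E\Delta\gtrsim\sigma W(v).\tag{8}$$

*Proof of Theorem 3, given Proposition 7.* For small $s$, we have $e^{s\Delta}\leqslant1+s\Delta+s^2\Delta^2$. Since $\omega\geqslant\varphi$, (8) then gives $Ee^{s\Delta}\leqslant\exp(-\varphi^{2\alpha}/K)$. Iterate this inequality and apply (7), taking $s<1/2$ so small that $2s$ times the constant in (7) is at most 1. We obtain

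$$E\|\Phi_n(\varphi)v\|^s\leqslant K\varphi^{-1}\exp(-n\varphi^{2\alpha}/K)\|v\|^s.\tag{9}$$

We next make this bound uniform in $\varphi$. Let $n\geqslant1$. By (5), the squared Frobenius norm of $\Phi_n(\varphi)$ is an even $\pi$-periodic trigonometric polynomial of degree at most $4n$. It therefore equals $Q(\cos2\varphi)$ for a polynomial $Q$ of degree at most $2n$.

Let $J=[-1,\cos2\theta]$, which we may assume is not a singleton. Markov's polynomial inequality states that $\max_J|Q'|\leqslant8n^2|J|^{-1}\max_JQ$. Hence $Q\geqslant\frac12\max_JQ$ on a subinterval of length $|J|/(16n^2)$. Applying (9) to the two basis vectors yields

$$E\max_JQ^{s/2}\leqslant\frac{32n^2}{|J|}\int_JEQ^{s/2}\leqslant Kn^2\theta^{-1}\exp(-n\theta^{2\alpha}/K).$$

The invariant lines contribute at most $(Em^s)^n+(Em^{2s})^n$, and both expectations are less than 1 because $s<\alpha$. Since $n^2\exp(-n\theta^{2\alpha}/(2K))\lesssim K^2\theta^{-4}$, assertion (i) follows.

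Assertion (ii) follows from (i) and the Borel–Cantelli lemma. Finally, (i) bounds the probability that $\|x_n-\bar x\|>\eta d_Z(x_0)$ for some $n\geqslant n_0$ by $K\eta^{-s}\theta^{-7}\exp(-n_0\theta^{2\alpha}/K)$, which proves (iii). ∎

### B. Proof of Proposition 7 for large $\omega$

Suppose that $\omega\geqslant1$. Identify $v$ with a complex number and set $\kappa=\cos\varphi$, $h=\xi/4$, and $\psi=2\arg v+\varphi$. Then $Dv=e^h(v\cosh h-\bar v\sinh h)$, and (5) becomes

$$Mv=e^{2h+2i\varphi}\,v\,\big(1+2\kappa e^{-i\varphi}\sinh^2h-\kappa e^{-i\psi}\sinh2h\big).$$

Let $\psi'=2\arg(Mv)+\varphi$. Expanding the logarithm, we get

$$\log\frac{\|Mv\|}{\|v\|}=\frac\xi2(1-\kappa\cos\psi)+\frac{\kappa^2\xi^2}8(1-\cos2\psi)+O(|\xi|^3),$$

$$\psi'=\psi+4\varphi+\kappa\xi\sin\psi+O(\xi^2)\pmod{2\pi}.$$

By (6), $Ee^{ij\psi'}=e^{4ij\varphi}e^{ij\psi}+O(\sigma)$ for $j\in\{1,2\}$, and

$$E\log\frac{\|Mv\|}{\|v\|}=\sigma\Big(-\frac\alpha2+\frac{\kappa^2}4+\frac{\alpha\kappa}2\cos\psi-\frac{\kappa^2}4\cos2\psi+O(\varepsilon)\Big).\tag{10}$$

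Take $W=1$ and $V(v)=\log\|v\|+\sigma\operatorname{Re}(c_1e^{i\psi}+c_2e^{2i\psi})$, where

$$c_1=\frac{\alpha\kappa}{2(1-e^{4i\varphi})}\ \text{ if }\varphi<\frac\pi2,\qquad c_2=\frac{\kappa^2}{4(e^{8i\varphi}-1)}\ \text{ if }\kappa^2>\frac{2\alpha+1}4,$$

and these coefficients are zero otherwise. We have $|c_1|\leqslant\alpha/(8\sin\varphi)$. If $c_2\neq0$, then $\varphi$ lies below $\pi/4$ and is bounded away from it. Hence $\sigma|c_j|\lesssim1/\omega$ for both indices, which proves (7). Moreover, $|c_j(e^{4ij\varphi}-1)|\leqslant1$, so $|\Delta|\lesssim|\xi|+\sigma$. This proves the first two bounds in (8).

In $E\Delta$, the coefficient $c_1$ cancels the term in $\cos\psi$ of (10). If $c_2\neq0$, it cancels the term in $\cos2\psi$, and the remaining constant is at most $-(2\alpha-1)/4$. If $c_2=0$, the remaining terms add up to at most $-\alpha/2+\kappa^2/2\leqslant-(2\alpha-1)/8$. In both cases,

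$$E\Delta\leqslant\sigma\Big(-\frac{2\alpha-1}8+O(\varepsilon)+O(1/\omega)\Big).$$

This proves (8) for small $\varepsilon$ and $\omega\geqslant\bar\omega$, where $\bar\omega$ depends only on $\alpha_0$ and $\alpha_1$. We fix this value of $\bar\omega$.

### C. A Lyapunov function for bounded $\omega$

Let $0<\omega\leqslant\bar\omega$ and write $v=(t,y)$. Define

$$X=y\partial_y,\quad Y_1=\omega t\partial_y,\quad Y_2=\omega y\partial_t,\quad\mathcal L=X^2-\alpha X+Y_1-Y_2,$$

$$W=\omega^{2\alpha}+W_0,\quad\text{where}\quad W_0=\min\{1,\omega|y/t|\}.$$

Below, $T$ denotes any of the fields $X$, $Y_1$, $Y_2$. Note that $\omega^2\lesssim\omega^{2\alpha}$.

**Lemma 8** *There exists a smooth function $V$ on $\mathbb R^2\smallsetminus\{0\}$ which satisfies* (7), *$-\mathcal LV\asymp W$, and*

$$|XV|^2+|Y_jV|+|TY_jV|+|X\mathcal LV|\lesssim W,\qquad j\in\{1,2\}.\tag{11}$$

*Proof.* We construct one function for each of the two terms of $W$.

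*Step 1: A complex measure.* Let the contour $\mathcal C$ follow the segment from $0$ to $e^{3\pi i/4}$, the upper unit circle to $e^{\pi i/4}$, and then the ray of argument $\pi/4$ to infinity. Set

$$q(\zeta)=\zeta^{-\alpha-1}e^{-\omega(\zeta-1/\zeta)},\qquad I(\omega)=\int_{\mathcal C}q(\zeta)\,d\zeta,\qquad\beta=\alpha-\tfrac12.$$

We use two representations of the Hankel function, valid for $x>0$ [22, §§6.12, 6.21]:

$$H^{(2)}_\alpha(x)=-\frac1{\pi i}\int_{-\infty}^{\infty-\pi i}e^{x\sinh r-\alpha r}dr=\sqrt{\frac2{\pi x}}\,\frac{e^{-i(x-\alpha\pi/2-\pi/4)}}{\int_0^\infty e^{-u}u^\beta du}\int_0^\infty e^{-u}u^\beta\Big(1-\frac{iu}{2x}\Big)^\beta du.$$

Rotate the two ends of $\mathcal C$ onto the real axis and substitute $\zeta=e^{r+i\pi}$. The first representation gives $I(\omega)=-\pi ie^{-i\pi\alpha}H_\alpha^{(2)}(2\omega)$. The second then gives a constant $a_\alpha$, with $|a_\alpha|\asymp1$, such that

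$$\omega^\alpha I(\omega)=a_\alpha e^{-2i\omega}B(\omega),\quad\text{where}\quad B(\omega)=\int_0^\infty(\omega-iu)^\beta u^\beta e^{-4u}du.\tag{12}$$

The last integrand has argument in $[-\pi/4,0]$, so $|B(\omega)|\asymp1$. Thus $d\mu=q\,d\zeta/I(\omega)$ is a complex measure of total mass 1. On $\mathcal C$,

$$|q(\zeta)|\lesssim|\zeta|^{-\alpha-1}\exp\big(-\omega(|\zeta|+1/|\zeta|)/\sqrt2\big).$$

Since $|I(\omega)|\asymp\omega^{-\alpha}$, it follows that

$$\int|\zeta|^r\,d|\mu|\lesssim\begin{cases}\omega^r,&\text{if }r\in\{-2,-1,0,1/2\};\\ \omega^{2\alpha-r},&\text{if }r\in\{1,2\}.\end{cases}\tag{13}$$

*Step 2: A function with constant negative drift.* For $\zeta\in\mathcal C$, we have $|t+\zeta y|\asymp|t|+|\zeta||y|$. Set

$$\ell=\log(t+\zeta y),\qquad V_0=\operatorname{Re}\int\ell\,d\mu,$$

using any branch of the logarithm which is continuous along $\mathcal C$. The choice of branch is immaterial because $\mu$ has mass 1. The decay of $q$ justifies differentiation under the integral, so $V_0$ is smooth.

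With $b=y/(t+\zeta y)$, direct computation gives

$$\begin{aligned}X\ell&=\zeta b,&Y_1\ell&=\omega\zeta(1-\zeta b),&Y_2\ell&=\omega b,\\ Xb&=b(1-\zeta b),&Y_1b&=\omega(1-\zeta b)^2,&Y_2b&=-\omega b^2.\end{aligned}\tag{14}$$

Since $\partial_\zeta b=-b^2$, these identities imply that $q\,\mathcal L\ell=\partial_\zeta(\zeta^2bq)+\omega\zeta q$. The first term integrates to zero along $\mathcal C$. On the other hand, rescaling $\zeta$ shows that $\omega^\alpha I(\omega)=\int_{\mathcal C}\zeta^{-\alpha-1}e^{-\omega^2\zeta+1/\zeta}d\zeta$. Differentiating this in $\omega$ and using (12), we obtain

$$\mathcal LV_0=\omega\operatorname{Re}\int\zeta\,d\mu=-\frac\omega2\operatorname{Re}\frac{(\omega^\alpha I)'}{\omega^\alpha I}=-\frac{\omega\operatorname{Re}(B'\overline B)}{2|B|^2}.\tag{15}$$

Put $\delta_j=\arctan(\omega/u_j)$. Then

$$\operatorname{Re}(B'\overline B)=\beta\int_0^\infty\!\!\int_0^\infty|\omega-iu_1|^{\beta-1}|\omega-iu_2|^\beta\sin\big((1-\beta)\delta_1+\beta\delta_2\big)(u_1u_2)^\beta e^{-4(u_1+u_2)}du_1du_2.$$

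The integrand is positive, and $\beta>0$ because $\alpha>1/2$. The region $u_1\leqslant\omega$, $1\leqslant u_2\leqslant2$ alone contributes $\gtrsim\omega^{2\beta}$. Together with (13) and (15), this shows that $\mathcal LV_0$ is a constant satisfying

$$-\mathcal LV_0\asymp\omega^{2\alpha}.\tag{16}$$

We now verify (7) and (11) for $V_0$. We have $|b|\lesssim\min\{|y/t|,1/|\zeta|\}$ and, by (14), $|Tb|\lesssim|b|+\omega+\omega|b|/|\zeta|$. Therefore

$$\begin{aligned}|X\ell|&\lesssim\min\{1,|\zeta y/t|^{1/2}\},\\ |Y_1\ell|+|TY_1\ell|&\lesssim\omega|\zeta|+\omega^2|\zeta|^2+\omega^2,\\ |Y_2\ell|+|TY_2\ell|&\lesssim\omega^2+W_0\,(1+\omega/|\zeta|)^2.\end{aligned}$$

Integrating these bounds by means of (13) proves (11) for $V_0$. For a suitable branch,

$$\big|\ell-\log\|v\|\big|\lesssim1+\big|\log|\zeta|\big|\lesssim1+|\log\omega|+(|\zeta|/\omega)^{1/2}+\omega/|\zeta|,$$

so (13) also proves (7).

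*Step 3: A bounded function with drift comparable to $-W_0$, up to $O(\omega^{2\alpha})$.* Let $z=-t/(\omega y)$, so that $W_0\asymp(1+|z|)^{-1}$. On functions of $z$,

$$X=-z\partial_z,\qquad Y_1=\omega^2z^2\partial_z,\qquad Y_2=-\partial_z.$$

Hence $\mathcal L=\mathcal L_0+\omega^2z^2\partial_z$, where $\mathcal L_0=z^2\partial_z^2+(1+(1+\alpha)z)\partial_z$.

Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ which equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$k(z)=\chi(8z)\big(1+(1+\alpha)z\big)+\frac{1-\chi(8z)}{|z|}.$$

Then $k\asymp W_0$ and $|zk'|\lesssim W_0$. Consider the equation

$$z^2f'+\big(1+(1+\alpha)z\big)f=-k.\tag{17}$$

The constant $f=-1$ solves it near 0. This solution extends smoothly to $\mathbb R$, since the equation is regular away from 0. For $|z|\geqslant1$,

$$\big(|z|^{1+\alpha}e^{-1/z}f\big)'=-|z|^{\alpha-2}e^{-1/z},$$

which is integrable at $\pm\infty$ because $\alpha<1$. Thus $|f|\lesssim(1+|z|)^{-1-\alpha}$.

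The function equal to $|z|^{-1-\alpha}e^{1/z}$ for $z<0$ and to 0 for $z\geqslant0$ is smooth, solves the homogeneous equation, and has a finite positive integral. Adding a multiple of it to $f$, we arrange that $\int_{\mathbb R}f=0$. Then $U(z)=\int_{-\infty}^zf$ satisfies $\mathcal L_0U=-k$. Using (17) and its derivative, we get

$$|U^{(j)}(z)|\lesssim(1+|z|)^{-\alpha-j},\qquad0\leqslant j\leqslant3.\tag{18}$$

Set $V_1=\chi(\omega^2z)U(z)$. This function is bounded, and it is smooth on $\mathbb R^2\smallsetminus\{0\}$ since it vanishes near $y=0$. On its support, $\omega^2(1+|z|)\lesssim1$. Consequently $V_1$ also obeys (18), and on this support each $T$ equals $\partial_z$ times a coefficient which is $O(1+|z|)$. It follows that, on the support,

$$\begin{aligned}|XV_1|^2&\lesssim(1+|z|)^{-2\alpha}\lesssim W_0,\\ |Y_1V_1|+|TY_1V_1|&\lesssim\omega^2(1+|z|)^{1-\alpha}\lesssim\omega^{2\alpha},\\ |Y_2V_1|+|TY_2V_1|&\lesssim(1+|z|)^{-1-\alpha}\lesssim W_0.\end{aligned}$$

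Write $\mathcal LV_1=-k+S$, where $S=\mathcal L_0(V_1-U)+Y_1V_1$. The first term of $S$ vanishes for $|z|\leqslant\omega^{-2}$. By (18), this term and its image under $X$ are $O((1+|z|)^{-\alpha})$. Hence $|S|+|XS|\lesssim\omega^{2\alpha}$, and $V_1$ satisfies (11).

Finally, take $V=V_0+cV_1$, with $c>0$ small enough that $c|S|\leqslant-\mathcal LV_0/2$. By (16), $c$ can be chosen to depend only on $\alpha_0$ and $\alpha_1$, and then $-\mathcal LV\asymp W$. ∎

### D. Proof of Proposition 7 for bounded $\omega$

Take $V$ from Lemma 8. Since $\varphi=\omega\sigma/2$ and $M=R_\varphi(DR_\varphi D^{-1})D^2$, the point $v$ is carried to $Mv$ by three successive flows:

- that of $X$ for time $\xi$, which ends at $D^2v=(t,e^\xi y)$;
- that of $mY_1-m^{-1}Y_2$ for time $\sigma/2$;
- that of $Y_1-Y_2$ for time $\sigma/2$.

On functions of $w=y/t$, the fields $X$, $Y_1$, $Y_2$ act as $w\partial_w$, $\omega\partial_w$, $-\omega w^2\partial_w$. Hence the piecewise smooth function $W$ satisfies $|TW|\lesssim W$, and $W\asymp W(v)$ along the whole path. By (11),

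$$|\Delta|\lesssim|\xi|\sqrt{W(v)}+\sigma W(v),$$

which gives the first two bounds in (8), as $W\lesssim1$.

Also by (11), each $Y_jV$ varies by $O(\varepsilon W(v))$ along the path. Since $m=1+O(\varepsilon)$, we obtain

$$V(Mv)-V(D^2v)=\sigma(Y_1-Y_2)V(v)+O(\varepsilon\sigma W(v)).\tag{19}$$

For the first flow, set $F(r)=V(t,e^ry)$ and $G=F''-\alpha F'$. Variation of constants gives

$$F(\xi)-F(0)=F'(0)\frac{e^{\alpha\xi}-1}\alpha+\int_0^\xi\frac{e^{\alpha(\xi-r)}-1}\alpha\,G(r)\,dr.$$

By (6), the first term has mean exactly zero. The function $G$ is $(\mathcal L-Y_1+Y_2)V$ evaluated along the flow, so Lemma 8 gives $|G|+|G'|\lesssim W(v)$. Therefore

$$E\big(V(D^2v)-V(v)\big)=\sigma G(0)+O(\varepsilon\sigma W(v)).\tag{20}$$

Adding (19) and (20) yields $E\Delta=\sigma\mathcal LV(v)+O(\varepsilon\sigma W(v))$. Since $-\mathcal LV\asymp W$, the last bound in (8) holds once $\varepsilon$ is small enough, uniformly in $\omega\in\,]0,\bar\omega]$. This completes the proofs of Proposition 7 and Theorem 3. ∎

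### E. Proof of Theorem 4

Now $0<\lambda\leqslant\rho$ for some $\rho\geqslant2$, and constants may depend on the distribution of $\lambda$. By (5), $M=A(\tan\varphi)/(1+\tan^2\varphi)$ for $\varphi<\pi/2$, where

$$A(\tau)=\begin{pmatrix}1-\tau^2m&-\tau m\lambda\\ \tau\lambda&m^2-\tau^2m\end{pmatrix}.$$

For $\tau\in\mathbb C$, let $u(\tau)=\lim_n n^{-1}E\log\|A_{n-1}(\tau)\cdots A_0(\tau)\|$, where $A_j$ is built from $\lambda_j$. Since $A(0)=\operatorname{diag}(1,m^2)$, we have $u(0)\geqslant0$. Along powers of 2, $u$ is a decreasing limit of subharmonic functions, so it is subharmonic. It is even, because $A(-\tau)$ and $A(\tau)$ are conjugate under $\operatorname{diag}(1,-1)$. Furthermore,

$$u(\tau)\leqslant2\log(1+|\tau|)+K,\qquad\gamma(\varphi)=u(\tan\varphi)-\log(1+\tan^2\varphi).\tag{21}$$

(i): Set $a=E|m|^{2\beta}<1$ and $r=|\tau|^\beta$. By independence and subadditivity of $x\mapsto x^\beta$, the $\beta$th absolute moments of the entries of $A_{n-1}\cdots A_0$ are bounded by the entries of

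$$\begin{pmatrix}1+Kr^2&Kr\\ Kr&a+Kr^2\end{pmatrix}^n.$$

The matrix being raised to the power $n$ has spectral radius at most $1+Kr^2+K^2r^2/(1-a)$. Jensen's inequality therefore gives $u(\tau)\leqslant K|\tau|^{2\beta}$, after enlarging $K$.

Set $R=\tan\theta$. The two-constants theorem [20, Section 4.3], applied in the disc $|\tau|<2R$ slit along $[R,2R]$, gives

$$0\leqslant u(0)\leqslant h\sup_{[R,2R]}u+(1-h)\sup_{|\tau|=2R}u.$$

Here $h\in\,]0,1[$ is the harmonic measure of the slit seen from 0, which does not depend on $R$. Thus $\sup_{[R,2R]}u\geqslant-KR^{2\beta}$, and (21) proves the first claim.

Condition (1) is equivalent to $Em^2<1$. If $\lambda\leqslant2$ a.s., then either (1) holds or $\lambda=2$ a.s., in which case $\gamma=0$.

(ii): By (21), $g(\tau)=u(\tau)-2\log|1-i\tau|$ is subharmonic and bounded above on the upper half-plane, and it is upper semicontinuous up to the real axis. There, $g(x)=\gamma(|\arctan x|)\leqslant0$ for $x\neq0$. Such a function is dominated by the Poisson integral of its boundary values. Hence, for $r>0$ and $0<\psi<\pi$,

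$$g(re^{i\psi})\leqslant\frac1\pi\int_{\mathbb R}\frac{r\sin\psi}{|x-re^{i\psi}|^2}\,g(x)\,dx\leqslant-\frac{r\sin\psi}\pi\int_{\mathbb R}\frac{|g(x)|}{(|x|+r)^2}\,dx.\tag{22}$$

Since $u$ is even, the sub-mean inequality on the circle of radius $r$ yields

$$0\leqslant u(0)\leqslant2r-\frac{2r}{\pi^2}\int_{\mathbb R}\frac{|g(x)|}{(|x|+r)^2}\,dx.$$

Dividing by $r$ and letting $r\downarrow0$, we get $\int_0^{\pi/2}|\gamma(\varphi)|\sin^{-2}\varphi\,d\varphi\leqslant\pi^2/2$. Therefore

$$\frac{|\Gamma(\theta)|}{2\theta}\leqslant\int_\theta^{2\theta}\frac{|\gamma(\varphi)|}{\sin^2\varphi}\,d\varphi\to0\quad\text{as}\quad\theta\downarrow0.$$

(iii): Suppose, to the contrary, that $\gamma\leqslant0$. Then (22) gives $u(ir)\leqslant2\log(1+r)$ for $r>0$. Conjugation by $\operatorname{diag}(1,i)$ turns $A(ir)$ into the nonnegative matrix

$$\begin{pmatrix}1+r^2m&rm\lambda\\ r\lambda&m^2+r^2m\end{pmatrix}.$$

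Let $a_n$ be the upper left entry of a product of $n$ such matrices. This entry is supermultiplicative, so $E\log a_n\leqslant n\,u(ir)$.

For $n\geqslant1$, set $\Pi_n=\prod_{j=1}^n(\lambda_j-1)$. In the expansion of $a_{n+1}$, keep only the index paths $1,1,\dots,1$ and $1,2,\dots,2,1$. Since $\lambda\geqslant\max\{1,m\}$, this gives $a_{n+1}\geqslant1+r^2\Pi_n^2$. Thus

$$E\log(1+r^2\Pi_n^2)\leqslant\min\big\{r^2\rho^{2n},\;2(n+1)\log(1+r)\big\}.$$

Integrate over $]0,+\infty[$ against $r^{-2}dr$. The left-hand side gives $\pi E\Pi_n=\pi(Em)^n$. The right-hand side, split at $r=\rho^{-2n}$, gives at most $Kn^2$. This contradicts $Em>1$. ∎

## IV. Applications

In this section, $\lambda$ satisfies the assumptions of Theorem 3, and $\eta$ and $\delta$ lie in $]0,1[$.

### A. Parallel projections

**Corollary 9** *Let $(C_k)_{1\leqslant k\leqslant p}$ be affine subspaces of $\mathbb R^N$ with intersection $Z\neq\varnothing$, and let $\nu\geqslant1/p$ satisfy $d_Z^2\leqslant\nu\sum_{k=1}^pd_{C_k}^2$. Set $x_{k,0}=x_0$ for every $k$ and iterate*

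$$y_{k,n}=x_{k,n}+\lambda_n(\operatorname{proj}_{C_k}x_{k,n}-x_{k,n}),\qquad x_{k,n+1}=y_{k,n}+\lambda_n\Big(\frac1p\sum_{j=1}^py_{j,n}-y_{k,n}\Big).$$

*Then $x_n=p^{-1}\sum_kx_{k,n}$ converges a.s. to $\operatorname{proj}_Zx_0$. With probability at least $1-\delta$,*

$$\|x_n-\operatorname{proj}_Zx_0\|\leqslant\eta\,d_Z(x_0)\quad\text{for every}\quad n\geqslant K(\nu p)^\alpha\log\frac{2\nu p}{\eta\delta},$$

*where $K$ depends only on the distribution of $\lambda$.*

*Proof.* This is Algorithm 2 in Pierra's product space [19], applied to $C_1\times\cdots\times C_p$ and the diagonal. The squared distances from $(x,\dots,x)$ to the product set and to its intersection with the diagonal are $\sum_kd_{C_k}^2(x)$ and $p\,d_Z^2(x)$. Hence $\sin^2\theta\geqslant1/(\nu p)$, and Theorem 3 gives the result. ∎

Under the same regularity inequality, the bound in [4, Theorem 4] is of order $\nu p$ iterations per digit. It covers general convex sets and allows a single projection per iteration. Corollary 9 uses $p$ projections per iteration, and it lowers the dependence on $\nu$ to $\nu^\alpha$, up to a logarithm, without knowledge of $\nu$.

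### B. Successive over-relaxation

**Corollary 10** *Let $Q=(Q_{jk})_{1\leqslant j,k\leqslant2}$ be a symmetric positive definite block matrix. Solve $Qx=b$ by two-block successive over-relaxation, with the parameter $\lambda_n$ in sweep $n$. Then the conclusions of Theorem 3 hold in the norm induced by $Q$, with $\bar x=Q^{-1}b$ and $\cos\theta=\|Q_{11}^{-1/2}Q_{12}Q_{22}^{-1/2}\|$.*

*Proof.* Let $C_k$ be the solution set of the $k$th block of equations. For the scalar product induced by $Q$, the space $L_k^\perp$ consists of the vectors supported on block $k$. Projecting onto $C_k$ therefore amounts to solving for that block, so a sweep is an iteration of Algorithm 2. The stated norm is the cosine of the angle between $L_1^\perp$ and $L_2^\perp$. ∎

For the five-point Dirichlet Laplacian on the unit square, with mesh size $h$ and red-black ordering, $\theta=\pi h$. One distribution thus serves all meshes, with $O(h^{-2\alpha}\log(1/h))$ sweeps for fixed accuracy and confidence. Every fixed parameter in $]0,2[$ needs on the order of $h^{-2}$ sweeps per digit [23].

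## V. Conclusion

For alternating projections onto affine subspaces, a fixed relaxation distribution concentrated near 2 comes arbitrarily close to the exponent of the optimally tuned method. Among bounded i.i.d. relaxations, this is possible only with super relaxations that violate (1).

The result has three limitations. We prove nothing for nonaffine sets. The radius $\varepsilon$ is not computed. Finally, the guarantees are almost sure and in probability, and they do not extend to the mean square: for two perpendicular lines, $E\|x_n\|^2=(E(\lambda-1)^2)^n\|x_0\|^2$ diverges when $x_0\neq0$, although $x_n\to0$ a.s.

## References

[1] J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.

[2] J.-P. Bouchaud, A. Comtet, A. Georges, and P. Le Doussal, Classical diffusion of a particle in a one-dimensional random force field, *Ann. Physics*, vol. 201, pp. 285–341, 1990.

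[3] P. L. Combettes, The convex feasibility problem in image recovery, in: *Advances in Imaging and Electron Physics*, vol. 95, pp. 155–270. Academic Press, New York, 1996.

[4] P. L. Combettes and J. I. Madariaga, Stochastic block-iterative parallel subgradient projections method with super relaxations for convex feasibility.

[5] P. L. Combettes and J. I. Madariaga, A geometric framework for stochastic iterations, arXiv:2504.02761.

[6] F. Comets, G. Giacomin, and R. L. Greenblatt, Continuum limit of random matrix products in statistical mechanics of disordered systems, *Comm. Math. Phys.*, vol. 369, pp. 171–219, 2019.

[7] A. Comtet, J.-M. Luck, C. Texier, and Y. Tourigny, The Lyapunov exponent of products of random 2×2 matrices close to the identity, *J. Stat. Phys.*, vol. 150, pp. 13–65, 2013.

[8] W. Craig and B. Simon, Subharmonicity of the Lyaponov index, *Duke Math. J.*, vol. 50, pp. 551–560, 1983.

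[9] B. Derrida and H. J. Hilhorst, Singular behaviour of certain infinite products of random 2×2 matrices, *J. Phys. A*, vol. 16, pp. 2641–2654, 1983.

[10] F. Deutsch, The angle between subspaces of a Hilbert space, in: *Approximation Theory, Wavelets and Applications*, pp. 107–130. Kluwer, Dordrecht, 1995.

[11] M. Fält and P. Giselsson, Optimal convergence rates for generalized alternating projections, arXiv:1703.10547.

[12] H. Furstenberg and H. Kesten, Products of random matrices, *Ann. Math. Statist.*, vol. 31, pp. 457–469, 1960.

[13] G. Genovese, G. Giacomin, and R. L. Greenblatt, Singular behavior of the leading Lyapunov exponent of a product of random 2×2 matrices, *Comm. Math. Phys.*, vol. 351, pp. 923–958, 2017.

[14] P. R. Halmos, Two subspaces, *Trans. Amer. Math. Soc.*, vol. 144, pp. 381–389, 1969.

[15] L. M. Hernández-Ramos, M. Calles-Cabriles, and G. Emaldi-Porco, Acceleration of the method of alternating projections on subspaces by GMRES, arXiv:2610.36938.

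[16] Z. Kalousek, Steepest descent method with random step lengths, *Found. Comput. Math.*, vol. 17, pp. 359–422, 2017.

[17] H. Kesten, Random difference equations and renewal theory for products of random matrices, *Acta Math.*, vol. 131, pp. 207–248, 1973.

[18] L. Pastur and A. Figotin, *Spectra of Random and Almost-Periodic Operators*. Springer, Berlin, 1992.

[19] G. Pierra, Decomposition through formalization in a product space, *Math. Program.*, vol. 28, pp. 96–115, 1984.

[20] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, Cambridge, 1995.

[21] M. Raydan and B. F. Svaiter, Relaxed steepest descent and Cauchy–Barzilai–Borwein method, *Comput. Optim. Appl.*, vol. 21, pp. 155–167, 2002.

[22] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, Cambridge, 1944.

[23] D. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.*, vol. 76, pp. 92–111, 1954.

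[24] D. Zheng and S. Chen, Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions, arXiv:2610.06150.
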